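# Well-defined operator-weighted MCMC by conditioning on the increment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Metropolis–Hastings sampler on function space is well defined when exchanging the current and proposed states preserves the null sets of their joint law. Cui, Law and Marzouk established this property for operator-weighted proposals by verifying the hypotheses of the Feldman–Hájek theorem on a product space. We give a short elementary proof of their theorem in its full generality. Once the drift is removed, the forward and reversed laws, conditioned on the proposed increment, are translates of one another. The theorem therefore follows from a plane rotation and two uses of one lemma on Gaussian shifts, which we prove with the Cauchy–Schwarz inequality. The argument also yields the acceptance probability. Two examples indicate its scope.

*Keywords:* Markov chain Monte Carlo, operator-weighted proposals, infinite-dimensional inverse problems, Cameron–Martin shifts

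## 1. Introduction

When the unknown in a Bayesian problem is a function, even the existence of a Metropolis–Hastings (MH) acceptance ratio requires proof. The ratio is a density between two measures on pairs of functions [1], and such measures are often mutually singular. Here we revisit this question for the operator-weighted proposals of Cui, Law and Marzouk [2], on which their dimension-independent likelihood-informed (DILI) samplers are built.

The easiest case is a proposal that is reversible for the Gaussian prior. Examples are the preconditioned Crank–Nicolson proposal [3, 4] and its operator-valued versions [5, 6]. Theorem 3.1 of [2] goes further by allowing a square-summable departure from reversibility. Its proof first removes the gradient by a Cameron–Martin shift. It then checks the three conditions of the Feldman–Hájek theorem for two Gaussian measures on a product space. This involves splitting off degenerate directions, comparing the ranges of block covariance operators, factoring those operators, and computing a Hilbert–Schmidt norm. The multilevel extension [7] refers back to this proof, and related geometric samplers [8, 9] also rely on Feldman–Hájek. One could use Kakutani's theorem on product measures [10] instead, but that too requires a second equivalence theorem on top of the shift.

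A different line of work treats Hamiltonian samplers on Hilbert space as compositions of rotations and state-dependent shifts of the noise [11, 12, 13]. It is the closest in method to ours. A shift determined by the current state cannot change the variance of the noise, however, and the theorem of [2] allows such changes in infinitely many directions.

We show that shifts suffice nonetheless, provided one conditions on the *increment* of the proposal. The lemma that removes the drift then also reverses the move, and no theorem on changes of covariance is needed. The lemma is the classical result of Cameron and Martin [14], and its use on the drift follows [3] and [2]. Our contribution is the reversal identity (7), which we have not found in earlier work.

Section 2 fixes the setting. Section 3 states the theorem, the transformations used to prove it, and the acceptance probability. Sections 4 and 5 give examples, and Section 6 concludes. The proof of the theorem occupies Appendices A and B.

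## 2. Theoretical background

### 2.1. Bayesian setting

Let $\mathcal H$ be a separable Hilbert space. The prior is $\mu_0=\mathcal N(m_0,\Gamma)$, with $\Gamma$ self-adjoint, positive definite and trace-class. The posterior is $\mu_y(du)\propto e^{-\eta(u)}\mu_0(du)$, where $\eta$ is the data misfit. From the regularity assumptions of [2] we retain only the consequence used in its Appendix B: the measurable map $u\mapsto\Gamma^{1/2}\nabla\eta(u)$ takes values in $\mathcal H$ for $\mu_0$-almost every $u$.

### 2.2. Metropolis–Hastings on function space

For a proposal kernel $q$, set

$$\nu(du,du')=q(u,du')\,\mu_y(du),\qquad \nu^\perp(du,du')=q(u',du)\,\mu_y(du').$$

The MH algorithm is **well defined** if $\nu^\perp\ll\nu$. It then accepts a move with probability $\min\{1,d\nu^\perp/d\nu\}$ [1].

We write $\simeq$ between measures that have the same null sets, and between random variables whose laws do. This relation is transitive, and it is preserved when the same measurable map is applied to both sides. We denote by $\gamma$ the law on $\mathbb R^{\mathbb N}$ of a sequence of independent standard normal variables. Operations on sequences are coordinatewise.

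## 3. Operator-weighted MCMC

We first state the theorem of [2]. We then introduce two changes of variables, and finally record the acceptance probability to which they lead.

### 3.1. Well-defined proposals

Let $A$, $B$ and $G$ be self-adjoint operators with a common orthonormal eigenbasis $(\psi_i)$ of $\mathcal H$ and eigenvalues $(a_i)$, $(b_i)$ and $(g_i)$. Let $u_{\rm ref}=m_0+\Gamma^{1/2}v_{\rm ref}$ with $v_{\rm ref}\in\mathcal H$. The operator-weighted proposal is

$$u'=u_{\rm ref}+\Gamma^{1/2}A\Gamma^{-1/2}(u-u_{\rm ref})-\Gamma^{1/2}G\Gamma^{1/2}\nabla\eta(u)+\Gamma^{1/2}B\xi, \tag{1}$$

where $\xi$ is white noise independent of $u$. We identify $\xi$ with its sequence of coefficients in the basis $(\psi_i)$, so that $\xi\sim\gamma$.

**Theorem 3.1** (Cui, Law and Marzouk [2, Theorem 3.1]). *Let $\mu_y\simeq\mu_0$, and assume that:*

1. *the sequences $(a_i)$, $(b_i)$ and $(g_i)$ are real and bounded;*
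2. *$b_i=0$ implies $a_i=1$ and $g_i=0$;*
3. *there is a $c>0$ such that every nonzero $b_i$ satisfies $|b_i|\ge c$;*
4. *$\sum_i(a_i^2+b_i^2-1)^2<\infty$.*

*Then $\nu^\perp\simeq\nu$ for the proposal (1). In particular, the MH algorithm is well defined.*

*Proof.* The argument is in Appendix B. ∎

### 3.2. Two transformations

The first transformation is the whitening used in [2], centered here at the prior mean.

**Definition 3.2** (Transformation to independent coordinates). For $w\in\mathbb R^{\mathbb N}$, put

$$T(w)=m_0+\sum_i w_i\,\Gamma^{1/2}\psi_i,$$

with $T(w)=m_0$ if the series diverges.

This is the usual series representation of the prior. If $w\sim\gamma$, the series converges almost surely, $T(w)\sim\mu_0$, and $w$ is almost surely a measurable function of $T(w)$ [15]. As in [2], the operators in (1) act on these coordinates. Thus (1) sends $u=T(w)$ to $u'=T(w')$, where

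$$w_i'=a_iw_i+b_i\xi_i+f_i(w),\qquad f_i(w)=(1-a_i)\langle v_{\rm ref},\psi_i\rangle-g_i\big\langle\Gamma^{1/2}\nabla\eta(T(w)),\psi_i\big\rangle. \tag{2}$$

We measure the drift and the departure from reversibility in units of the noise:

$$h_i(w)=\frac{f_i(w)}{b_i},\qquad t_i=\frac{a_i^2+b_i^2-1}{b_i}, \tag{3}$$

with $h_i=t_i=0$ when $b_i=0$.

**Definition 3.3** (Transformation that isolates the increment). Write $(b_i,\,1-a_i)=r_i(\cos\theta_i,\,\sin\theta_i)$ in polar form, with $\theta_i=0$ when $r_i=0$, and put

$$x=\xi\cos\theta-w\sin\theta,\qquad z=\xi\sin\theta+w\cos\theta. \tag{4}$$

The drift-free move from $w$ to $aw+b\xi$ has increment $rx$. Appendix B shows that reversing this move replaces $(x,z)$ by $(-x,\,z+tx)$. The sign change preserves $\gamma$, and for given $x$ what remains is a translation of $z$.

**Remark 3.4.** The proof uses Conditions 3 and 4 only to obtain $t\in\ell^2$ and $h(w)\in\ell^2$ almost surely. They may be replaced by these two requirements, which allow $b_i\to0$.

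### 3.3. Acceptance probability

The next statement corresponds to [2, Corollary 3.5]. We keep the quadratic terms in one series, since the two separate series need not converge.

**Corollary 3.5.** *Under the hypotheses of Theorem 3.1, let $w,w'$ be the coordinates of $u,u'$, and define*

$$\beta(w,w')=\sum_{b_i\ne0}h_i(w)\,\frac{w_i'-a_iw_i}{b_i}-\frac12\|h(w)\|_{\ell^2}^2 .$$

*Then, $\nu$-almost surely, all the series involved converge and*

$$\log\frac{d\nu^\perp}{d\nu}(u,u')=\eta(u)-\eta(u')+\beta(w',w)-\beta(w,w')-\frac12\sum_{b_i\neq0}\frac{t_i}{b_i}\big(w_i'^{\,2}-w_i^2\big).$$

*Proof.* The computation is in Appendix C. ∎

## 4. Example 1: Independence proposals

Take $\mu_y=\mu_0$ and $A=G=0$. Then

$$\nu=\mu_0\otimes\mathcal N(u_{\rm ref},\Gamma^{1/2}B^2\Gamma^{1/2}).$$

Passing to marginals in Theorem 3.1 shows that the two factors are equivalent whenever every $b_i\ne0$ and $\sum_i(b_i^2-1)^2<\infty$. This is the sufficiency half of the Feldman–Hájek theorem, written in an eigenbasis. Our argument thus reproves the result on which the original proof rests.

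For $B=I$, the statement becomes the equivalence of $\mu_0$ with its Cameron–Martin translates. The one equivalence result that we use is therefore itself a special case of the theorem.

## 5. Example 2: Vanishing step sizes

Condition 3 can be relaxed as in Remark 3.4, but it cannot simply be deleted. Let $(\psi_i)$ be an eigenbasis of $\Gamma$, and take $\mu_y=\mu_0$, $G=0$, $v_{\rm ref}=0$,

$$b_i=1/i,\qquad a_i=(1+b_i-b_i^2)^{1/2}.$$

Conditions 1, 2 and 4 hold, while $t_i=1$ for all $i$. Since $b_i\neq0$, the variables $x_i,z_i$ are functions of $(u,u')$. By the law of large numbers, $n^{-1}\sum_{i\le n}x_iz_i\to0$ almost surely under $\nu$. By identity (7), its limit under $\nu^\perp$ is $-1$, the mean of $-x_1(z_1+x_1)$ under $\nu$. Hence $\nu$ and $\nu^\perp$ are mutually singular.

## 6. Conclusions

An operator-weighted proposal departs from prior reversibility through its drift and through the sequence $a^2+b^2-1$. Each acts as a translation of white noise: the first given the current state, the second given the increment. The hypotheses of Theorem 3.1 make both translations square-summable, and that is all the proof requires.

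## Appendix A. Cameron–Martin shifts

**Lemma A.1.** *Let $X$ and $Z$ be independent random sequences with $Z\sim\gamma$. If $k$ is measurable and $k(X)\in\ell^2$ almost surely, then $(X,\,Z+k(X))\simeq(X,Z)$.*

*Proof.* By Fubini's theorem, it suffices to show that $Z+k\simeq Z$ for a fixed $k\in\ell^2$. Let

$$L_n=\exp\sum_{i\le n}\big(k_iZ_i-\tfrac12k_i^2\big),\qquad\text{so that}\qquad \mathbb E L_n^2\le e^{\|k\|^2}.$$

If a Borel set $E$ depends only on the first $n$ coordinates, a change of variables in $\mathbb R^n$ gives $\mathbb P(Z+k\in E)=\mathbb E[L_n\mathbf 1_E(Z)]$. By the Cauchy–Schwarz inequality,

$$\mathbb P(Z+k\in E)^2\le e^{\|k\|^2}\,\mathbb P(Z\in E).$$

As $n$ varies, these sets form an algebra generating the Borel sets. The inequality survives monotone limits, so by the monotone class theorem it holds for every Borel set $E$. Replacing $(k,E)$ by $(-k,E-k)$ exchanges the two probabilities. They therefore vanish together. ∎

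## Appendix B. Proof of Theorem 3.1

Let $w,\xi\sim\gamma$ be independent, and define $w'$ by (2). The pair $(T(w),T(w'))$ has law $q(u,du')\mu_0(du)$, which is equivalent to $\nu$ because $\mu_y\simeq\mu_0$. It is therefore enough to prove that $(w,w')\simeq(w',w)$.

By Condition 2, the identities $bh=f$ and $bt=a^2+b^2-1$ hold in every coordinate. Conditions 1 and 3 give $h(w)\in\ell^2$ almost surely. Conditions 3 and 4 give $t\in\ell^2$.

*Removing the drift.* Put $\tilde w=aw+b\xi$. Lemma A.1 gives $(w,\xi+h(w))\simeq(w,\xi)$. Since $w'=aw+b(\xi+h(w))$, it follows that

$$(w,w')\simeq(w,\tilde w). \tag{5}$$

*Reversing the move.* The map (4) rotates each pair $(w_i,\xi_i)$, so $x$ and $z$ are independent with law $\gamma$. We have

$$r^2-2r\sin\theta=b^2+(1-a)^2-2(1-a)=a^2+b^2-1=tr\cos\theta .$$

Hence $r=2\sin\theta+t\cos\theta$. This also holds where $r_i=0$, since there $\theta_i=t_i=0$. Inverting (4) and using $\tilde w=w+rx$, we obtain

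$$(w,\tilde w)=\Lambda(x,z):=\big(z\cos\theta-x\sin\theta,\ \ (z+tx)\cos\theta+x\sin\theta\big). \tag{6}$$

Substituting $(-x,\,z+tx)$ for $(x,z)$ exchanges the two entries:

$$(\tilde w,w)=\Lambda(-x,\,z+tx). \tag{7}$$

Now $\mathbb E\|tx\|_{\ell^2}^2=\|t\|_{\ell^2}^2<\infty$, so $tx\in\ell^2$ almost surely. Lemma A.1 gives $(-x,\,z+tx)\simeq(-x,z)$, and the latter pair has the same law as $(x,z)$. Applying $\Lambda$ yields $(\tilde w,w)\simeq(w,\tilde w)$. Together with (5) and its transpose, this gives

$$(w,w')\simeq(w,\tilde w)\simeq(\tilde w,w)\simeq(w',w). \qquad ∎$$

## Appendix C. Proof of Corollary 3.5

We identify the density in each use of Lemma A.1. For fixed $k\in\ell^2$, the series $\sum_i k_iZ_i$ has independent centered terms with summable variances, so it converges almost surely. Thus $L_n$ converges almost surely, and also in $L^1$ because it is bounded in $L^2$. The identity $\mathbb P(Z+k\in E)=\mathbb E[\mathbf 1_E(Z)\lim_n L_n]$ follows for sets depending on finitely many coordinates, and hence for all Borel sets. By Fubini's theorem, the density of $(X,Z+k(X))$ with respect to the law of $(X,Z)$ is

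$$\exp\sum_i\Big(k_i(X)Z_i-\tfrac12k_i(X)^2\Big). \tag{8}$$

Let $\lambda$ and $\tilde\lambda$ be the laws of $(w,w')$ and $(w,\tilde w)$ in Appendix B, and let $\perp$ denote transposition. We have $h_i=0$ when $b_i=0$, and $\xi_i=(\tilde w_i-a_iw_i)/b_i$ otherwise. Formula (8) with $k=h$ therefore gives $d\lambda/d\tilde\lambda=e^{\beta}$.

Next, $(-x,z+tx)$ has the law of $(x,z-tx)$. By (8), its density with respect to the law of $(x,z)$ is

$$\exp\Big(-\frac12\sum_i t_ix_i(2z_i+t_ix_i)\Big).$$

From (6),

$$\tilde w^2-w^2=rx\,(2z+tx)\cos\theta=bx\,(2z+tx).$$

The density is thus a function of $(w,\tilde w)=\Lambda(x,z)$, and (7) gives

$$\frac{d\tilde\lambda^\perp}{d\tilde\lambda}(w,\tilde w)=\exp\Big(-\frac12\sum_{b_i\ne0}\frac{t_i}{b_i}\big(\tilde w_i^2-w_i^2\big)\Big).$$

The measures $\lambda,\tilde\lambda,\tilde\lambda^\perp,\lambda^\perp$ are equivalent, so each series converges almost surely under all four. By the chain rule,

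$$\frac{d\lambda^\perp}{d\lambda}(w,w')=e^{\beta(w',w)-\beta(w,w')}\,\frac{d\tilde\lambda^\perp}{d\tilde\lambda}(w,w').$$

Taking marginals in $\lambda\simeq\lambda^\perp$ shows that $w'\simeq w$. Both sequences can therefore be recovered almost surely from their images under $T$, and the formula transfers to $\mathcal H\times\mathcal H$. Finally, replacing $\mu_0$ by $\mu_y$ multiplies the ratio by $e^{\eta(u)-\eta(u')}$. ∎
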